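\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\U}{\mathcal U}
\newcommand{\I}{\mathcal I}
\newcommand{\C}{\mathcal C}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\ind}{\mathbf 1}
\newcommand{\bc}{\mathbf c}
\newcommand{\Ext}{\operatorname{Ext}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\wh}{\widehat}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\deq}{\triangleq}

\title{Bandit Submodular Maximization beyond Matroid Constraints:\\ The Price of Feasible Queries}
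\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study whether monotone submodular maximization becomes harder when only feasible sets may be evaluated. Under a matroid constraint it does not, even with adversarial bandit feedback. We show that under general downward-closed constraints the loss is unbounded. We construct an explicit constraint on $n$ elements that has a polynomial-time constant-factor approximation. A bandit learner attains the same factor with regret $\widetilde O(n^2T^{2/3})$ if it may evaluate infeasible sets for zero reward. With feasible queries alone, even superpolynomially many, the best factor is $2^{-\Omega(\sqrt{\log n})}$. A second choice of parameters separates the two models by a factor $n^{\Omega(1)}$ against $2^{n^{\Omega(1)}}$ queries. The lower bounds are unconditional.

Technically, we hide an optimal solution so that its elements are redundant inside every other large feasible set. The difficulty is to make the same constraint easy for \emph{every} objective once infeasible queries are allowed. For this we prove a \emph{hashing inequality}: if the elements are hashed in sufficiently many independent ways, then a sample from one small bucket is almost as valuable as a sample from the whole ground set.
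\end{abstract}

\tableofcontents
\newpage

\section{Introduction}
\label{sec:intro}

Monotone submodular functions describe the value of collections whose items partly substitute for one another, such as recommendations or sensors. The collections that can be deployed usually form a downward-closed family: removing an item never violates a budget, a quota or a compatibility rule. Maximizing such a function over such a family is a central problem in combinatorial optimization.

The offline theory assumes a value oracle that answers on every set, and it uses this freedom. Continuous greedy, which attains the optimal factor $1-1/e$ for matroids, evaluates random sets that are typically infeasible \citep{calinescu2011}. In a bandit problem the learner evaluates a set by deploying it, so these sets are unavailable.

Two feedback models have resulted. In the \emph{strict} model every played set must be feasible \citep{streeter2008,streeter2009}. In the \emph{responsive} model of \citet{zhang2019}, the learner may also observe the value of an infeasible set, at the cost of earning nothing in that round. For general matroids, sublinear $(1-1/e)$-regret was at first known only in the responsive model, and \citet{wan2023} conjectured that it might be impossible in the strict one. \citet{wanzhang2026} refuted this conjecture by learning an exchange policy whose estimates use only independent sets.

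Their theorem shows that feasibility costs nothing in the approximation factor for matroids. The same holds for monotone DR-submodular functions over convex bodies that contain the origin \citep{pedramfar2023}. One may therefore suspect that infeasible queries are only a convenience. This leads to the following question:
\begin{quote}
\emph{If a downward-closed constraint admits a good approximation for all monotone submodular objectives, does it admit a comparable approximation from feasible queries alone?}
\end{quote}
We show that it does not. The obstruction anticipated by \citet{zhang2019} and \citet{wan2023} is absent for matroids, but it occurs for unions of uniform matroids, and there it rules out every constant factor.

\paragraph{Main result.}
The models are defined in Section~\ref{sec:prelim}. The following theorem summarizes Theorem~\ref{thm:lower}, Theorem~\ref{thm:regret} and Corollary~\ref{cor:offline}.

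\begin{theorem}
\label{thm:main}
For each row of the table below and infinitely many $n$, there is an explicit downward-closed constraint on $n$ elements, with a polynomial-time membership test, that has the following properties.
\begin{enumerate}
\item With unrestricted value queries, monotone submodular maximization has a randomized polynomial-time $\alpha$-approximation. In the responsive adversarial bandit model, a polynomial-time learner has expected $\alpha$-regret $O(n^2T^{2/3}\log T)$.
\item No randomized algorithm making at most $N$ feasible queries has approximation factor better than $\beta$. In the strict model, every learner has worst-case expected $\alpha$-regret at least $(\alpha-\beta)T$ for every $T\le N$.
\end{enumerate}
\[
\begin{array}{c|ccc}
&\alpha&\beta&N\\ \hline
\textup{(a)}&1/40&2^{-\Omega(\sqrt{\log n})}&\exp\bigl(2^{\Omega(\sqrt{\log n})}\bigr)\\
\textup{(b)}&n^{-\Theta(1)}&O(\alpha^{p})&\exp\bigl(n^{\Omega(1)}\bigr)
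\end{array}
\]
In row \textup{(b)}, $p\ge2$ is any fixed number, and the implicit constants depend on $p$.
\end{theorem}

The lower bounds hold for a single noiseless objective, a fully known constraint and unlimited computation. They therefore apply to stochastic bandits as well. To our knowledge, no superconstant separation between feasible and unrestricted queries was known for a downward-closed constraint.

If feasible sets have at most $\rho$ elements, the best singleton is a $1/\rho$-approximation. In row (a) we have $\beta\le\rho^{-1/16+o(1)}$, so this trivial bound is tight up to its exponent even among constraints with a constant-factor approximation. Our constraint is designed for the separation, and we have not optimized the exponents. We do not know whether a constant $\alpha$ can be combined with $\beta=n^{-\Omega(1)}$.

\subsection{Technical Overview}

The constraint has three kinds of feasible sets: small sets, subsets of \emph{codewords}, and bounded-size subsets of \emph{buckets}. The codewords are nearly disjoint, and there are too many of them to try. The buckets are few, and each element lies in very few of them.

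\paragraph{Why the standard hard instances do not apply.}
Oracle lower bounds usually plant a solution that is invisible to every typical query, feasible or not. Such an instance cannot separate the models. We need an objective that hides its optimum on feasible sets only. We must also prove that no objective at all can do the same on infeasible sets.

\paragraph{Hiding an element from the sets that can contain it.}
We plant a codeword $O$. An element $u\in O$ has marginal value about one until the current set contains a large part of a bucket through $u$, or of another codeword through $u$. From then on it behaves like an ordinary element. Every large feasible set that contains $u$ and is not inside $O$ triggers this rule, so its value carries no information. The rule violates submodularity only slightly, and a concave function of the cardinality repairs the violation.

\paragraph{A hashing inequality.}
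An unrestricted algorithm can measure marginal values against a random infeasible set $R$. If $f(R)$ is small, few elements have a large marginal value, and list recovery finds the codewords that contain many of them. If $f(R)$ is large, we need a feasible set of comparable value. We prove that a sample from one random bucket suffices, although $R$ meets many buckets. The proof conditions on a few random samples, after which two independent buckets share little value. Their intersection then has little value. Repeating the step for intersections of $2,4,8,\ldots$ buckets makes the remaining value fall doubly exponentially.

\paragraph{From the inequality to a responsive learner.}
As in \citet{wanzhang2026}, we replace a mixture over comparators by a polynomial-size object that can be sampled without knowing the objective. Here that object is one distribution for each intersection of buckets. The cumulative marginal gains determine a short list of elements, and the list determines a short menu of codewords. A sleeping-experts algorithm competes with the optimal codeword once it stays on the menu. The hashing inequality pays for the earlier rounds.

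\subsection{Related Work}

\paragraph{Feasible and infeasible queries.}
The closest work is that of \citet{zhang2019}, \citet{wan2023} and \citet{wanzhang2026}. The impossibility result in the first of these papers excludes one technique, namely unbiased estimation of the multilinear extension by feasible rounding. Ours applies to all algorithms. Later work develops further bandit algorithms from linearizations that use feasible sets \citep{feasiblelin}. For continuous monotone objectives queried inside a convex domain, \citet{pedramfar2023} obtain $1-1/e$ when the domain contains the origin and $1/2$ otherwise. The optimal constants in that setting are studied in \citep{origin}. These results concern constant factors, and the loss arises on domains that are not downward closed.

\paragraph{Offline-to-bandit reductions.}
\citet{niazadeh2023} and \citet{nie2023} turn suitably robust offline algorithms into bandit algorithms, provided that the evaluations they need can be obtained by playing. Theorem~\ref{thm:main} shows that no reduction can remove this proviso for all downward-closed constraints, even if it may replace the factor by any fixed power of itself.

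\paragraph{Oracle lower bounds.}
Hidden-set arguments are standard. The use of a concave term to restore submodularity after smoothing follows \citet{vondrak2013}. \citet{balcan2018} construct matroids in which many nearly disjoint sets have low rank. This is the kind of objective that our buckets must defeat.

\paragraph{Tools.}
We use the codes of \citet{parvaresh2005}, with the list-recovery argument and the extractors of \citet{guv2009}. The conditioning step in the hashing inequality adapts the pinning argument for entropy \citep{montanari2008,raghavendra2012}. The learner uses sleeping experts \citep{freund1997} and exploration in phases \citep{awerbuch2008}.

\subsection{Paper Organization}

Section~\ref{sec:prelim} defines the models and records the tools. Section~\ref{sec:constraint} constructs the constraint, and Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:hashing} proves the hashing inequality. Section~\ref{sec:algorithm} gives the responsive learner and completes the proof of Theorem~\ref{thm:main}. The appendix proves the experts bound.

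\section{Preliminaries}
\label{sec:prelim}

\paragraph{Submodular functions.}
Let $\U$ be a ground set of size $n$. Write $f(X\mid S)\deq f(X\cup S)-f(S)$. For distinct $v,w\notin S$, write
\[
\partial_vf(S)\deq f(S+v)-f(S),
\qquad
\partial_{vw}f(S)\deq\partial_vf(S+w)-\partial_vf(S).
\]
An \emph{objective} is a function with $f(\varnothing)=0$ that is monotone ($\partial_vf\ge0$) and submodular ($\partial_{vw}f\le0$). Averages of objectives are objectives, and so is $f(\cdot\mid Z)$ for any $Z$. Every objective satisfies
\begin{equation}
f(S)\le f(R)+\sum_{v\in S}f(v\mid R)
\qquad\text{for all }S,R\subseteq\U.
\label{eq:basic}
\end{equation}

\paragraph{Sampling.}
We use a dummy symbol $\bot$ with $S+\bot=S$. For a distribution $\nu$ on $\U\cup\{\bot\}$, the notation $R\sim\nu^s$ means that $R$ is the set of elements of $\U$ seen in $s$ independent draws. By submodularity, the expected marginal values of successive draws are nonincreasing. Hence, for independent $R\sim\nu^s$ and $V\sim\nu$,
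\begin{equation}
\E f(V\mid R)\le\frac1s\,\E f(R).
\label{eq:sampling}
\end{equation}

\paragraph{Query models and bandit protocols.}
A \emph{constraint} is a downward-closed family $\I\subseteq2^{\U}$ known to the algorithm. An $\alpha$-approximation outputs a set in $\I$ of expected value at least $\alpha\OPT$, where $\OPT\deq\max_{S\in\I}f(S)$. A query $S$ is \emph{feasible} if $S\in\I$.

In the bandit problem, objectives $f_1,\ldots,f_T$ with values in $[0,1]$ are fixed in advance. In round $t$ the learner plays $S_t$ and sees only $f_t(S_t)$. The strict model requires $S_t\in\I$, and the responsive model allows every $S_t\subseteq\U$. In both, the expected $\alpha$-regret is
\[
R_\alpha(T)\deq\alpha\max_{S\in\I}\sum_{t=1}^Tf_t(S)-\E\sum_{t=1}^Tf_t(S_t)\ind\{S_t\in\I\}.
\]

\paragraph{Sleeping experts.}
Consider $L$ phases and at most $W$ experts. Each expert is awake during one interval of phases, and the nonempty set of awake experts is announced at the start of each phase. The algorithm then chooses a distribution $p_j$ on the awake experts and sees their gains $x_j(i)\in[-1,1]$. The following standard bound is proved in Appendix~\ref{app:experts}.

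\begin{lemma}
\label{lem:experts}
There is a deterministic algorithm, symmetric in the experts, such that for every sequence of gains, every expert $i$ and every $j\le L$,
\[
\sum_{s\le j:\ i\text{ awake}}\bigl(x_s(i)-\ip{p_s}{x_s}\bigr)\le(4\ln W+1)\sqrt L.
\]
Its time per phase is linear in the number of awake experts.
\end{lemma}

\paragraph{Extractors.}
We use the following special case of the extractor theorem of \citet{guv2009}.

\begin{lemma}[\citealp{guv2009}]
\label{lem:extractor}
For integers $a\ge2b\ge2$ and $\varepsilon\in(0,1/2)$, there is a polynomial-time computable map $\Ext:\{0,1\}^a\times[m]\to\{0,1\}^b$ with $m\le(a/\varepsilon)^{O(1)}$ and the following property. If the first argument is uniform on a set of size at least $2^{2b}$, and the second is independent and uniform, then the output is within total variation distance $\varepsilon$ of uniform.
\end{lemma}

\section{A Constraint from Codes and Extractors}
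\label{sec:constraint}

\paragraph{Parameters.}
Fix powers of two $\lambda\ge2$ and $D=2^J\ge16$. Set
\begin{equation}
\gamma\deq\lambda^{D/16},\qquad
k\deq\lambda^D=\gamma^{16},\qquad
B\deq\gamma^{15},\qquad
K\deq6^J\lambda^{D-1},
\label{eq:parameters}
\end{equation}
and
\[
q\deq k^3,\qquad \ell\deq k^{4D},\qquad h\deq\gamma^8,\qquad r\deq8D+1.
\]
Throughout, $\gamma$ exceeds a sufficiently large absolute constant. Note that $D\le16\log_2\gamma$ and $K\le D^3k$. Regard $\F_k$ as a subfield of $\F_q$. The ground set is
\[
\U\deq\F_k\times\F_k^r\times\F_q,
\qquad n=k^{8D+5}.
\]

\paragraph{Codewords.}
Fix an irreducible polynomial $E\in\F_k[Y]$ of degree $\gamma$. For $P\in\F_k[Y]$ of degree less than $\gamma$, let $P_i\deq P^{h^i}\bmod E$. For such a $P$ and $\theta\in\F_q$, define the \emph{codeword}
\[
O_{P,\theta}\deq\bigl\{\bigl(y,(P_0(y),\ldots,P_{r-1}(y)),\theta y\bigr):y\in\F_k\bigr\}.
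\]
Each codeword has $k$ elements. Two codewords with different $P$ share fewer than $\gamma$ elements, because $P_0=P$. Two with different $\theta$ share at most one.

\paragraph{Buckets and cells.}
Apply Lemma~\ref{lem:extractor} with error $1/(4D)$ to obtain
$\Ext:(\F_k\times\F_k^r)\times[m]\to\F_q$. Here $m=(\log\gamma)^{O(1)}\le\gamma$. For $c\in\F_q$, define the \emph{bucket}
\[
Q_c\deq\bigl\{(y,\sigma,z)\in\U:\Ext((y,\sigma),a)+z=c\text{ for some }a\in[m]\bigr\}.
\]
Every element lies in at most $\gamma$ buckets. For $\bc=(c_1,\ldots,c_D)\in\F_q^D$, the \emph{cell} $Q_{\bc}$ is $Q_{c_1}\cap\cdots\cap Q_{c_D}$. Cells are counted by their indices, so there are $q^D\le n$ of them.

\begin{definition}[The constraint]
A set $S\subseteq\U$ belongs to $\I$ if $|S|\le B$, or $S$ lies in a codeword, or $S$ lies in a bucket and $|S|\le K$.
\end{definition}

The family $\I$ is downward closed, and its members have at most $D^3k$ elements. Membership can be tested in polynomial time, because $\gamma$ elements of a codeword determine $P$ and $\theta$ by interpolation.

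Call a codeword \emph{scattered} if it meets every bucket in at most one element. The lower bound uses the first of the following three lemmas, and the algorithm uses the other two.

\begin{lemma}
\label{lem:scattered}
There are at least $k^\gamma$ scattered codewords.
\end{lemma}

\begin{proof}
Fix $P$. The elements of $O_{P,\theta}$ at positions $y\ne y'$ share a bucket only if $\theta(y-y')$ equals one of $m^2$ differences of extractor outputs. These differences do not depend on $\theta$. Thus at most $k^2m^2<q$ values of $\theta$ are excluded, and each of the $k^\gamma$ polynomials gives a scattered codeword.
\end{proof}

\begin{lemma}
\label{lem:cover}
Every set of $\ell$ elements meets at least half of the cells.
\end{lemma}

\begin{proof}
Let $W$ be a set of at least $q^2$ elements with the same last coordinate $z$. For a uniform element $(y,\sigma,z)\in W$ and a uniform seed $a$, the value $\Ext((y,\sigma),a)+z$ is within distance $1/(4D)$ of uniform. Hence at most a $1/(2D)$ fraction of the values $c$ have probability below $1/(2q)$. The probability of $c$ is at most $|W\cap Q_c|/|W|$. Therefore
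\begin{equation}
|W\cap Q_c|\ge\frac{|W|}{2q}
\quad\text{for at least a $1-\tfrac1{2D}$ fraction of }c\in\F_q.
\label{eq:one-bucket}
\end{equation}
A set of $\ell$ elements contains $\ell/q$ elements with the same last coordinate. Since $2^D\le k$, we have $\ell/q\ge q^2(2q)^{D-1}$. We may thus intersect this subset with $D$ independent uniform buckets and apply \eqref{eq:one-bucket} at each step. The final intersection is nonempty with probability at least $(1-1/(2D))^D\ge1/2$.
\end{proof}

\begin{lemma}
\label{lem:recovery}
Given $\Lambda\subseteq\U$ with $|\Lambda|=\ell$, one can compute in time $n^{O(1)}$ a collection of at most $n$ codewords that includes every codeword $O$ with $|O\cap\Lambda|>B$.
\end{lemma}

\begin{proof}
We follow \citet{guv2009}. Since $h^r>\ell$, linear algebra gives a nonzero polynomial $\Pi\in\F_k[Z_0,\ldots,Z_{r-1}]$, of degree less than $h$ in each variable, with $\Pi(\sigma)=0$ for all $(y,\sigma,z)\in\Lambda$.

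Suppose that $|O_{P,\theta}\cap\Lambda|>B$. The polynomial $\Pi(P_0(Y),\ldots,P_{r-1}(Y))$ has more than $B$ roots and degree at most $rh\gamma\le B$, so it is zero. Reducing modulo $E$ shows that $P$, as an element of the field $\F_k[Y]/(E)$, is a root of
\[
\Pi^*(Z)\deq\Pi\bigl(Z,Z^h,\ldots,Z^{h^{r-1}}\bigr).
\]
Distinct monomials of $\Pi$ give distinct powers of $Z$, so $\Pi^*$ is nonzero and has degree less than $h^r$. The field has characteristic two and its elements have $\gamma\log_2k\le n$ bits, so the roots can be found in time $n^{O(1)}$ \citep{berlekamp1970}. Output $O_{P,\theta}$ for every root $P$ and every $\theta$. There are at most $h^rq\le n$ such codewords.
\end{proof}

\section{Hiding a Codeword from Feasible Queries}
\label{sec:lower}

Fix a scattered codeword $O$. A \emph{block} is a bucket or a codeword other than $O$. Every block contains at most $\gamma$ elements of $O$.

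Let $\chi:\mathbb R\to[0,1]$ be nonincreasing and twice continuously differentiable, with
\[
\chi(s)=1\ \ (s\le B/4),\qquad
\chi(s)=0\ \ (s\ge B/2),\qquad
|\chi'|\le\frac{10}B,\qquad
|\chi''|\le\frac{100}{B^2}.
\]
For example, on $[B/4,B/2]$ take $1-10x^3+15x^4-6x^5$ with $x=4s/B-1$. For $u\in O$ and $S\subseteq\U$, define the \emph{exposure} of $u$ and the total exposure by
\begin{equation}
\pi_u(S)\deq\prod_{\text{blocks }Q\ni u}\chi\bigl(|(S\setminus O)\cap Q|\bigr),
\qquad
e(S)\deq\sum_{u\in S\cap O}\pi_u(S).
\label{eq:exposure}
\end{equation}
Let $M\deq\gamma k=\gamma^{17}$. Put $\Gamma(s)\deq(2s-s^2/(2M))/\gamma$ for $0\le s\le M$, and $\Gamma(s)\deq\Gamma(M)=3k/2$ for $s>M$. The planted function and the reference function are
\begin{align*}
f_O(S)&\deq\min\Bigl\{k,\ \min\{|S|,B+e(S)\}+\Gamma(|S|)\Bigr\},\\
f_0(S)&\deq\min\Bigl\{k,\ \min\{|S|,B\}+\Gamma(|S|)\Bigr\}.
\end{align*}

\begin{lemma}
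\label{lem:differences}
If $|S|\le M-1$, then $-1/\gamma\le\partial_ve(S)\le1$. If $|S|\le M-2$, then $\partial_{vw}e(S)\le\gamma^{-18}$.
\end{lemma}

\begin{proof}
Each $\pi_u$ takes values in $[0,1]$, is nonincreasing, and depends only on $S\setminus O$. If $v\in O$, then $\partial_ve(S)=\pi_v(S)\in[0,1]$ and $\partial_{vw}e(S)=\partial_w\pi_v(S)\le0$. Since $\partial_{vw}$ is symmetric, it remains to treat added elements outside $O$.

Let $X$ be $S+v$ for the first claim and $S+v+w$ for the second, so that $|X|\le M$. Call a block \emph{active} if it contains more than $B/4$ elements of $X$. An inactive block contributes the factor $1$ to \eqref{eq:exposure} on every subset of $X$.

Each element lies in at most $\gamma$ buckets, so at most $4\gamma M/B=4\gamma^3$ buckets are active. If $8\gamma^2$ codewords were active, inclusion--exclusion would give
\[
|X|\ge8\gamma^2\cdot\frac B4-\frac{(8\gamma^2)^2}{2}\,\gamma=2M-32\gamma^5>M.
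\]
Hence at most $5\gamma^3$ blocks are active. Let $A_u$ be the number of active blocks that contain $u$. Since each block contains at most $\gamma$ elements of $O$,
\[
\sum_{u\in O}A_u\le5\gamma^4,
\qquad
\sum_{u\in O}A_u^2\le25\gamma^7.
\]
Add $v$ and $w$ fractionally, with weights in $[0,1]$, inside the arguments of $\chi$. Then $\pi_u$ is a product of $A_u$ smooth factors with values in $[0,1]$. By the product rule, its first derivatives are at most $10A_u/B$ in absolute value, and its mixed derivative is at most $100A_u^2/B^2$ in absolute value. Integrating and summing over $u\in S\cap O$ gives
\[
|\partial_ve(S)|\le50\gamma^{-11}\le\gamma^{-1},
\qquad
|\partial_{vw}e(S)|\le2500\gamma^{-23}\le\gamma^{-18}.\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:objective}
The function $f_O$ is an objective with values in $[0,k]$, and $f_O(O)=k$.
\end{lemma}

\begin{proof}
Write
\[
g(S)\deq\min\{|S|,B+e(S)\}=|S|-\Psi(x(S)),
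\]
where $x(S)\deq|S|-e(S)$ and $\Psi(s)\deq\max\{s-B,0\}$. Let $\phi(S)\deq g(S)+\Gamma(|S|)$.

If $|S|\le M-1$, then Lemma~\ref{lem:differences} gives $\partial_vg(S)\ge-1/\gamma$. The first differences of $\Gamma$ on $[0,M]$ are at least $1/\gamma$, so $\partial_v\phi(S)\ge0$.

Now let $|S|\le M-2$. Put $x\deq x(S)$, $a\deq\partial_vx(S)$ and $b\deq\partial_wx(S)$. By Lemma~\ref{lem:differences}, $a,b\ge0$ and $x(S+v+w)\ge x+a+b-\gamma^{-18}$. Since $\Psi$ is nondecreasing, $1$-Lipschitz and convex,
\[
\Psi(x(S+v+w))\ge\Psi(x+a+b)-\gamma^{-18}\ge\Psi(x+a)+\Psi(x+b)-\Psi(x)-\gamma^{-18}.
\]
Thus $\partial_{vw}g(S)\le\gamma^{-18}$. The second differences of $\Gamma$ on $[0,M]$ equal $-1/(\gamma M)=-\gamma^{-18}$, so $\partial_{vw}\phi(S)\le0$.

Applying the nondecreasing concave map $\min\{k,\cdot\}$ preserves these monotonicity and submodularity inequalities. If $|S|\ge M-1$, then $\phi(S)\ge\Gamma(M-1)\ge k$, so $f_O$ equals $k$ on $S$ and all its supersets. The remaining inequalities are therefore trivial. Finally, $f_O(\varnothing)=0$, and $e(O)=k$ gives $f_O(O)=k$.
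\end{proof}

\begin{lemma}
\label{lem:hidden}
If $S\in\I$ and $f_O(S)\ne f_0(S)$, then $|S|>B$ and $S\subseteq O$.
\end{lemma}

\begin{proof}
If $|S|\le B$, both inner minima equal $|S|$. Suppose that $S$ is feasible, $|S|>B$ and $S\not\subseteq O$. Then $S$ lies in a block $Q$, and $|(S\setminus O)\cap Q|\ge B-\gamma\ge B/2$. Every $u\in S\cap O$ lies in $Q$, so $\pi_u(S)=0$. Hence $e(S)=0$.
\end{proof}

\begin{theorem}
\label{thm:lower}
Let $\beta\deq3D^3/\gamma$. No randomized algorithm making at most $2^\gamma$ feasible queries has approximation factor better than $\beta$ on $\I$. For every $T\le2^\gamma$ and every strict learner, there is a constant sequence of objectives on which $R_\alpha(T)\ge(\alpha-\beta)T$ for all $\alpha$.
\end{theorem}

\begin{proof}
Choose $O$ uniformly among the scattered codewords. Fix the algorithm's random bits and answer its queries according to $f_0$. This gives at most $2^\gamma+1$ feasible sets, counting the output, and they do not depend on $O$. A set with more than $B$ elements lies in at most one codeword. By Lemmas~\ref{lem:scattered} and~\ref{lem:hidden}, $f_O$ agrees with $f_0$ on all these sets except with probability at most $(2^\gamma+1)/k^\gamma\le1/\gamma$. When they agree, the run on $f_O$ is identical.

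Every feasible $S$ satisfies
\[
f_0(S)\le B+\frac{2|S|}{\gamma}\le\frac{(1+2D^3)k}{\gamma}.
\]
The expected value of the output under $f_O$ is therefore at most $(2+2D^3)k/\gamma\le\beta k$, whereas $\OPT=k$. Some fixed $O$ attains this bound. For a strict learner, take $f_t=f_O/k$ in every round and apply the same argument to the $T$ played sets.
\end{proof}

\section{A Hashing Inequality for Submodular Functions}
\label{sec:hashing}

This section applies to any ground set and any finite index set $\C$. It uses only the parameters $\lambda$, $D=2^J$, $k$ and $K$ from \eqref{eq:parameters}.

\begin{definition}[Symmetric kernel]
A \emph{symmetric kernel} assigns to each $\bc\in\C^D$ a distribution $\nu_{\bc}$ on $\U\cup\{\bot\}$ that is unchanged when the entries of $\bc$ are permuted. For a shorter tuple $\bc$, let $\nu_{\bc}$ be the average of the kernel over all completions of $\bc$ to length $D$. In particular, $\nu_\varnothing$ is the overall average.
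\end{definition}

In the application, $\nu_{\bc}$ is supported on $Q_{\bc}\cup\{\bot\}$. A sample from $\nu_c^K$ then lies in the bucket $Q_c$ and is feasible, while a sample from $\nu_\varnothing^k$ need not be. The constant in the following theorem does not depend on $|\C|$.

\begin{theorem}
\label{thm:hashing}
For every symmetric kernel and every objective $f$,
\[
\E_{R\sim\nu_\varnothing^k}f(R)\le6\lambda\cdot\frac1{|\C|}\sum_{c\in\C}\E_{A\sim\nu_c^K}f(A).
\]
\end{theorem}

A \emph{$(d,s)$-batch} is the random set obtained by choosing $\bc\in\C^d$ uniformly and then sampling from $\nu_{\bc}^s$. Let $b_{d,s}(g)$ be its expected value under an objective $g$. The next lemma doubles $d$ and reduces this value.

\begin{lemma}
\label{lem:doubling}
Let $2d\le D$, let $N$ divide $s$, and let $g$ be an objective with $b\deq b_{d,s}(g)$. There is a random set $Z$ such that the objective $g'\deq\E_Z\,g(\cdot\mid Z)$ satisfies
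\[
\E g(Z)\le\frac{Nb}2,
\qquad
b_{2d,s/N}(g')\le\frac{3b}N.
\]
\end{lemma}

\begin{proof}
Let $Z_p$ be the union of $p$ independent $(d,s)$-batches, and let $Z\deq Z_p$ for a uniform $p\in\{0,\ldots,N-1\}$. Subadditivity gives the first bound.

Let $A,A'$ be two further independent $(d,s)$-batches, and put $m_p\deq\E g(A\mid Z_p)$. Then $m_0=b$ and $0\le m_p\le b$. The set $Z_p\cup A'$ has the law of $Z_{p+1}$, so
\begin{equation}
\E g'(A)\le b,
\qquad
\E\bigl[g'(A)-g'(A\mid A')\bigr]=\frac1N\sum_{p=0}^{N-1}(m_p-m_{p+1})\le\frac bN.
\label{eq:pinning}
\end{equation}
Let $\bc,\bc'$ be the tuples that generated $A,A'$. Given these tuples, draw $S\sim\nu_{(\bc,\bc')}^{s/N}$ independently of $A$ and $A'$. Then $S$ is a $(2d,s/N)$-batch. Submodularity and monotonicity give
$g'(A\cup S)+g'(A'\cup S)\ge g'(A\cup A')+g'(S)$, which rearranges to
\begin{equation}
g'(S)\le\bigl[g'(A)-g'(A\mid A')\bigr]+g'(S\mid A)+g'(S\mid A').
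\label{eq:common}
\end{equation}
Conditional on $\bc$ alone, each of the $s/N$ draws forming $S$ has law $\nu_{\bc}$ and is independent of $A$. Subadditivity and \eqref{eq:sampling} therefore give
\[
\E g'(S\mid A)\le\frac sN\cdot\frac{\E g'(A)}s\le\frac bN.
\]
By the symmetry of the kernel, the same bound holds for $A'$. Take expectations in \eqref{eq:common} and use \eqref{eq:pinning}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hashing}]
For $0\le i<J$, let $N_i\deq6\lambda^{2^i}$. Put $s_0\deq K$ and $s_{i+1}\deq s_i/N_i$. Since $\prod_{i<J}N_i=K$, each $s_i$ is an integer and $s_J=1$.

Start from $g_0\deq f$. Apply Lemma~\ref{lem:doubling} to $g_i$ with parameters $(2^i,s_i,N_i)$ to obtain a random set $Z^{(i)}$ and an objective $g_{i+1}$. Let $a_i\deq b_{2^i,s_i}(g_i)$. The right-hand side of the theorem is $6\lambda a_0$. By induction,
\[
a_i\le2^{-i}\lambda^{1-2^i}a_0,
\qquad
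\E g_i(Z^{(i)})\le\frac{N_ia_i}2\le3\lambda2^{-i}a_0.
\]
By monotonicity, $g_i(R)\le\E g_i(Z^{(i)})+g_{i+1}(R)$ for every set $R$. A $(D,1)$-batch is one draw from $\nu_\varnothing$, so for $R\sim\nu_\varnothing^k$ we have $\E g_J(R)\le ka_J\le\lambda a_0/D$. Combining these bounds,
\[
\E f(R)\le\sum_{i<J}3\lambda2^{-i}a_0+\frac{\lambda a_0}D
=6\lambda\Bigl(1-\frac1D\Bigr)a_0+\frac{\lambda a_0}D\le6\lambda a_0.\qedhere
\]
\end{proof}

\begin{remark}
The factor $\lambda=k^{1/D}$ is necessary up to a constant. Take $\U=\C^D$ with $|\C|=\lambda$ and $f(S)=|S|$, and let the buckets be the sets with one coordinate fixed. Then $k$ uniform elements have expected value at least $(1-1/e)k$, while every bucket has value $k/\lambda$. So $D$ independent hash values cannot by themselves give a better comparison. This is why our constant-factor construction takes $D=\log_2k$.
\end{remark}

\section{The Responsive Bandit Algorithm}
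\label{sec:algorithm}

Section~\ref{sec:overview} describes the learner. Section~\ref{sec:estimates} records what its estimates guarantee, and Section~\ref{sec:regret} bounds its regret. Running times count arithmetic operations.

\subsection{Algorithm Overview}
\label{sec:overview}

Divide the rounds into $L\deq\lfloor T^{2/3}\rfloor$ phases of length $\tau\deq\lfloor T/L\rfloor$, and play $\varnothing$ in the fewer than $L$ rounds left over. We assume that $\tau\ge n^2$. Otherwise $T\le n^2T^{2/3}$, and the claimed regret bound is trivial. Let $\bar f_j$ be the average objective of phase $j$.

To treat small sets together with buckets, add an index $*$ with $Q_*\deq\U$ and $K_*\deq B$. Put $K_c\deq K$ for $c\in\F_q$. The algorithm runs three kinds of copies of Lemma~\ref{lem:experts}.

\paragraph{Bucket learners.}
For each $c\in\F_q\cup\{*\}$, one copy has the experts $Q_c\cup\{\bot\}$, all permanently awake. Its distribution in phase $j$ is $y_j^c$. It is trained on marginal values against a \emph{probe} $R_j^c\sim(y_j^c)^{K_c}$.

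\paragraph{Cell learners.}
For each $\bc\in\F_q^D$, one copy has the experts $Q_{\bc}\cup\{\bot\}$, all permanently awake. Its distribution is $\nu_{j,\bc}$. All cell learners are trained on the same vector of marginal values against one probe $R_j\sim\nu_{j,\varnothing}^k$. Permuting $\bc$ changes neither the experts nor their gains, so $\nu_j$ is a symmetric kernel. Only the queries involving $R_j$ can be infeasible.

\paragraph{The master.}
An \emph{arm} is a distribution on feasible sets. The following arms are available in phase $j$:
\begin{itemize}
\item for each $c\in\F_q\cup\{*\}$, the arm $c$, which is $(y_j^c)^{K_c}$;
\item the \emph{hash arm}, which chooses $c\in\F_q$ uniformly and samples from $\nu_{j,c}^K$;
\item each codeword returned by Lemma~\ref{lem:recovery} for the current list $\Lambda_j$.
\end{itemize}
The arms of the first two kinds are permanent experts of the master. A codeword is a new expert for each maximal run of consecutive phases in which it is available. The master thus has at most $q+2+nL$ experts. Its distribution in phase $j$ is $p_j$.

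\begin{algorithm}[ht]
\small
\caption{Responsive Hash-and-Recover Bandit}
\label{alg:main}
Set $\wh G_0(v)=0$ for every $v\in\U$.\;
\For{$j=1,\ldots,L$}{
 Let $\Lambda_j$ consist of $\ell$ elements with the largest values of $\wh G_{j-1}$.\;
 Form the available arms and obtain $p_j$ from the master.\;
 Draw the probes $R_j$ and $R_j^c$, and one set $A_a$ from each available arm $a$.\;
 List the sets $A_a$, and the sets $R+v$ for every probe $R$ and $v\in\U\cup\{\bot\}$.\;
 Play the listed sets in distinct, uniformly random rounds of the phase. Write $\wh f(S)$ for the value observed for entry $S$.\;
 In every other round, draw an arm from $p_j$ and play a fresh sample from it.\;
 Give the cell learners the gains $\wh g_j(v)=\wh f(R_j+v)-\wh f(R_j+\bot)$.\;
 Give bucket learner $c$ the gains $\wh g_j^c(v)=\wh f(R_j^c+v)-\wh f(R_j^c+\bot)$.\;
 Give the master the gains $\wh\mu_j(a)=\wh f(A_a)$, and set $\wh G_j=\wh G_{j-1}+\wh g_j$.\;
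}
\end{algorithm}

\paragraph{Computational complexity.}
A phase lists at most $(q+2)(n+1)+(q+2+n)\le n^2$ sets, so they fit into the phase. There are $O(n)$ learners, each with $O(n)$ awake experts, and list recovery takes time $n^{O(1)}$. The time per round is therefore polynomial.

\subsection{Properties of the Estimates}
\label{sec:estimates}

Let $\E_j$ denote expectation conditional on the history before phase $j$. Every listed set is played in a uniformly random round, so the estimates have conditional means
\[
g_j(v)\deq\E_j\bar f_j(v\mid R_j),\qquad
g_j^c(v)\deq\E_j\bar f_j(v\mid R_j^c),\qquad
\mu_j(a)\deq\E_j\bar f_j(A_a).
\]
All these means are nonnegative. Put $G_j\deq\sum_{s\le j}g_s$ and $\bar\mu_j\deq\ip{p_j}{\mu_j}$.

Fix a set $O^\star\in\I$ that maximizes $\sum_tf_t$. By monotonicity, we may assume that $O^\star$ is either a whole codeword or a subset of some $Q_c$ of size at most $K_c$, with $c\in\F_q\cup\{*\}$.

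\begin{lemma}
\label{lem:event}
For some $\Delta=O(\sqrt L\log(nT))$, the following statements hold for all $j\le L$ with probability at least $1-1/T$.
\begin{enumerate}
\item For each $v\in Q_c$, we have $\sum_{s\le j}g_s^c(v)\le\sum_{s\le j}\ip{y_s^c}{g_s^c}+\Delta$.
\item For each $v\in Q_{\bc}$, we have $G_j(v)\le\sum_{s\le j}\ip{\nu_{s,\bc}}{g_s}+\Delta$.
\item For each $v\in\U$, we have $|\wh G_j(v)-G_j(v)|\le\Delta$.
\item For each permanent arm $a$, we have $\sum_{s\le j}\mu_s(a)\le\sum_{s\le j}\bar\mu_s+\Delta$.
\item For each maximal run $I$ of phases in which $O^\star$ is an available codeword, we have $\sum_{s\in I}\bar f_s(O^\star)\le\sum_{s\in I}\bar\mu_s+\Delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
All estimates lie in $[-1,1]$. By Lemma~\ref{lem:experts}, statements 1, 2, 4 and 5 hold on every sample path when the means are replaced by their estimates.

It remains to bound the estimation errors. We consider the error of each coordinate of $\wh g_s$ and $\wh g_s^c$, of each permanent arm, and of each learner's average under its own distribution. We also consider the error of the arm $O^\star$, taken to be zero when that arm is unavailable. The distributions and the available arms are determined before the phase starts. Each of these $n^{O(1)}$ error sequences is therefore a martingale difference sequence bounded by $2$. By Azuma's inequality and a union bound, all their prefix sums are $O(\sqrt{L\log(nT)})$ in absolute value with probability at least $1-1/T$. A sum over a run is a difference of two prefix sums.
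\end{proof}

On this event, the bucket learners are within a factor two of their comparators, and every element outside the list has small cumulative gain.

\begin{lemma}
\label{lem:bucket}
On the event of Lemma~\ref{lem:event}, for every $c\in\F_q\cup\{*\}$, every $S\subseteq Q_c$ with $|S|\le K_c$, and every $j$,
\[
\sum_{s\le j}\bar f_s(S)\le2\sum_{s\le j}\bar\mu_s+(K_c+2)\Delta.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:basic}, $\bar f_s(S)\le\mu_s(c)+\sum_{v\in S}g_s^c(v)$. By \eqref{eq:sampling}, $K_c\ip{y_s^c}{g_s^c}\le\mu_s(c)$. Summing over $s$ and using statement 1 bounds the left-hand side by $2\sum_{s\le j}\mu_s(c)+K_c\Delta$. Now apply statement 4.
\end{proof}

\begin{lemma}
\label{lem:outside}
On the event of Lemma~\ref{lem:event}, for every $0\le j<L$ and every $v\notin\Lambda_{j+1}$,
\[
G_j(v)\le\frac2k\sum_{s\le j}\E_s\bar f_s(R_s)+3\Delta.
\]
\end{lemma}

\begin{proof}
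We may assume that $G_j(v)\ge3\Delta$. By statement 3 and the choice of the list, every $w\in\Lambda_{j+1}$ has $G_j(w)\ge G_j(v)-2\Delta$. By statement 2, every cell that meets $\Lambda_{j+1}$ satisfies
\[
\sum_{s\le j}\ip{\nu_{s,\bc}}{g_s}\ge G_j(v)-3\Delta.
\]
By Lemma~\ref{lem:cover}, at least half of the cells meet the list. For the other cells the sum is nonnegative. Averaging over the cells and using \eqref{eq:sampling},
\[
\frac{G_j(v)-3\Delta}2\le\sum_{s\le j}\ip{\nu_{s,\varnothing}}{g_s}\le\frac1k\sum_{s\le j}\E_s\bar f_s(R_s).\qedhere
\]
\end{proof}

\subsection{Regret Analysis}
\label{sec:regret}

\begin{theorem}
\label{thm:regret}
For $T\ge2$, Algorithm~\ref{alg:main} is a polynomial-time responsive learner for $\I$ with
\[
R_{1/(19\lambda)}(T)=O\bigl(n^2T^{2/3}\log T\bigr).
\]
\end{theorem}

\begin{proof}
We first show that, on the event of Lemma~\ref{lem:event},
\begin{equation}
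\sum_{s\le L}\bar f_s(O^\star)\le19\lambda\sum_{s\le L}\bar\mu_s+O(n\Delta).
\label{eq:goal}
\end{equation}
If $O^\star$ is not a codeword, this follows from Lemma~\ref{lem:bucket}. If it is a codeword that is available in every phase, it follows from statement 5. Otherwise, let $j+1$ be the last phase in which $O^\star$ is unavailable.

\paragraph{Step 1: bound the phases up to $j$.}
Let $H\deq O^\star\cap\Lambda_{j+1}$. By Lemma~\ref{lem:recovery}, $|H|\le B$. Subadditivity and \eqref{eq:basic} give, for each $s$,
\[
\bar f_s(O^\star)\le\bar f_s(H)+\E_s\bar f_s(R_s)+\sum_{v\in O^\star\setminus H}g_s(v).
\]
This inequality and Lemma~\ref{lem:bucket} hold for all candidate sets $H$ simultaneously, so it does not matter that $H$ is random. Sum over $s\le j$. Apply Lemma~\ref{lem:bucket} to $H$ with $c=*$, and Lemma~\ref{lem:outside} to the at most $k$ elements of $O^\star\setminus H$. We obtain
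\[
\sum_{s\le j}\bar f_s(O^\star)\le2\sum_{s\le j}\bar\mu_s+3\sum_{s\le j}\E_s\bar f_s(R_s)+O(k\Delta).
\]
By Theorem~\ref{thm:hashing}, $\E_s\bar f_s(R_s)$ is at most $6\lambda$ times the mean of the hash arm in phase $s$. Statement 4 then gives
\[
\sum_{s\le j}\bar f_s(O^\star)\le(2+18\lambda)\sum_{s\le j}\bar\mu_s+O(k\Delta).
\]

\paragraph{Step 2: bound the remaining phases.}
Phase $j+1$ contributes at most one. The phases after $j+1$, if there are any, form a maximal run in which $O^\star$ is available, so statement 5 applies to them. Since $2+18\lambda\le19\lambda$, this proves \eqref{eq:goal}.

\paragraph{Step 3: compare with the rewards received.}
If every round of phase $s$ played a sample from $p_s$, the conditional expected reward of the phase would be $\tau\bar\mu_s$. At most $n^2$ of these rounds are replaced by exploration. The expected total reward is therefore at least $\tau\,\E\sum_s\bar\mu_s-n^2L$. The leftover rounds give the comparator at most $L$, and the failure of Lemma~\ref{lem:event} costs at most one in expectation. By \eqref{eq:goal},
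\[
R_{1/(19\lambda)}(T)=O(\tau n\Delta+n^2L)=O\bigl(n^2T^{2/3}\log T\bigr).\qedhere
\]
\end{proof}

\begin{corollary}
\label{cor:offline}
With unrestricted value queries, there is a randomized polynomial-time $1/(20\lambda)$-approximation for maximizing an objective over $\I$.
\end{corollary}

\begin{proof}
Singletons are feasible, so $f(\U)\le n\OPT$. If $f(\U)=0$, return $\varnothing$. Otherwise run Algorithm~\ref{alg:main} for $T=n^{20}$ rounds with $f_t=f/f(\U)$, and return the best feasible set played. Its expected value is at least
\[
\frac{\OPT}{19\lambda}-O\bigl(n^2T^{-1/3}\log T\bigr)f(\U)\ge\frac{\OPT}{20\lambda}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:lower}, Theorem~\ref{thm:regret} and Corollary~\ref{cor:offline} give both assertions with
\[
\alpha=\frac1{20\lambda},\qquad
\beta=3D^3\lambda^{-D/16},\qquad
N=2^{\lambda^{D/16}},\qquad
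n=\lambda^{D(8D+5)}.
\]
For row (a), take $\lambda=2$ and let $D$ grow, so that $D=\Theta(\sqrt{\log n})$. For row (b), fix a power of two $D\ge16p$ and let $\lambda$ grow, so that $\lambda=n^{\Theta(1)}$.
\end{proof}

\appendix

\section{The Sleeping-Experts Bound}
\label{app:experts}

We combine the specialist framework of \citet{freund1997} with the multiplicative update of \citet{cesa2007}.

\begin{proof}[Proof of Lemma~\ref{lem:experts}]
Let $\eta\deq1/(4\sqrt L)$. Give each expert weight one when it wakes, and let $p_j$ be proportional to the weights of the awake experts. After phase $j$, multiply the weight of each awake expert $i$ by $1+\eta\delta_j(i)$, where $\delta_j(i)\deq x_j(i)-\ip{p_j}{x_j}\in[-2,2]$.

The weights stay positive, and each update preserves their sum. Hence no weight ever exceeds $W$. Since $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$,
\[
\ln W\ge\eta\sum_{s\le j:\ i\text{ awake}}\delta_s(i)-4\eta^2L.
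\]
Dividing by $\eta$ gives the claim.
\end{proof}

\end{document}
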